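# On the Alignment a Support Vector Machine Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels are often chosen for their alignment with the labels and then used in a support vector machine (SVM), although the guarantees known for alignment concern other predictors. We determine exactly what an alignment $A$ guarantees for the SVM. For every kernel and regularization parameter, its error on the distribution it is fitted to is at most $(1-A)^{3/4}$. We find the whole worst-case curve, which is asymptotic to $54^{-1/4}(1-A)^{3/4}$ as $A\to1$. In contrast, the Parzen window, ridge regression and the 2-norm soft margin machine all have error at most $1-A$. For the test error of an SVM trained on a large sample with box constraint $C\ge1$, the worst-case curve acquires exactly one further branch, $(1+C)^2(1-A)/(4C)$. We also treat offsets, and characterize the decreasing convex losses for which alignment guarantees anything.

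**Keywords:** Kernels, alignment, support vector machines, hinge loss, leave-one-out error

## 1 Introduction

Cristianini, Shawe-Taylor, Elisseeff and Kandola [1] proposed to judge a kernel before training by its alignment $A$ with the labels. Their theoretical case rests on the claim that the expected Parzen window classifier has error at most $1-A$. Their experiments also pass the aligned kernel to an SVM, as does much later work [2, 3]. We ask what the alignment guarantees for that machine.

The closest results are due to Cortes, Mohri and Rostamizadeh [2], who pointed out that the proof in [1] is flawed. Working with centred kernels, they bounded the Parzen error by $1-A/\Gamma$, where $\Gamma\ge1$ depends on the kernel and the distribution. They also bounded the squared error of the rescaled Parzen function by $2(1-A)$, and gave stability bounds for ridge regression with a learned kernel.

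Their Parzen bounds show that a good predictor exists, but an SVM need not find it. Comparing the SVM objective at the two predictors bounds the SVM error only by $\sqrt{2(1-A)}$ plus a term proportional to the regularization parameter.

We use the optimality conditions instead. They reduce the question to one about matrices of order two or three, and give the following bounds for all kernels, distributions and regularization parameters.

| Classifier | Error at most | Sharpness |
|---|---|---|
| Parzen window, ridge regression, 2-norm SVM | $1-A$ | exact |
| Logistic regression | $2(1-A)/A$ | exact order as $A\to1$ |
| SVM | $(1-A)^{3/4}$ | exact curve in Theorem 6 |
| Exponential loss | $1$ | exact for every $A<1$ |

So the inequality claimed in [1] is true, and it extends to the quadratic losses. For the SVM it fails by an unbounded factor.

Ben-David, Loker, Srebro and Sridharan [4] compared losses in a similar worst-case manner, assuming a small margin error. There the hinge loss is optimal up to a constant and the quadratic losses are worse. Under alignment this order is reversed. Our planar examples are in the tradition of theirs and of Long and Servedio's [5].

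We fix the setting (Section 2), treat smooth losses (Section 3), find the curve for the hinge loss (Section 4), pass to the test error of a trained machine (Section 5), and consider offsets and general losses (Section 6).

## 2 Alignment

Let $z=(x,y)$ have distribution $P$, with $y=\pm1$. Let $k(x,x')=\phi(x)\cdot\phi(x')$, where $\phi$ is a bounded measurable map into a separable Hilbert space with norm $|\cdot|$. Put $\psi(z)=y\phi(x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and allow the probability space to carry additional randomness. The operator
$$(Mv)(z)=\psi(z)\cdot\mathbb E[v\psi]$$
is positive semidefinite. Its Frobenius (Hilbert–Schmidt) norm satisfies $\|M\|_F^2=\mathbb E\,k(x,x')^2$.

**Definition 1 Alignment** [1] *The alignment of $k$ with the target is*
$$A=\frac{\mathbb E[yy'k(x,x')]}{\sqrt{\mathbb E\,k(x,x')^2}}=\frac{\langle 1,M1\rangle}{\|M\|_F}=\frac{|\mathbb E\psi|^2}{\|M\|_F},$$
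*with $A=0$ if $M=0$. When $P$ is uniform on a sample $S$ we write $\hat A(S)$.*

A weight vector $w$ has margin function $g=w\cdot\psi$ and error $\mathrm{err}=P(g\le0)$. The Parzen window has $w=\mathbb E\psi$. The *machine* with convex loss $\ell:\mathbb R\to[0,\infty)$ and parameter $\lambda>0$ minimizes
$$\mathbb E\,\ell(w\cdot\psi)+\tfrac\lambda2|w|^2 .$$
The SVM has $\ell(t)=(1-t)_+$. For large $\lambda$ it gives the same classifier as the Parzen window (see [7]).

We use the standard optimality condition [6]: $w$ is the minimizer if and only if some bounded function $a$ satisfies
$$-a(z)\in\partial\ell(g(z))\quad\text{and}\quad\lambda w=\mathbb E[a\psi].\tag{1}$$
In that case
$$\lambda g=Ma,\qquad\langle a,g\rangle\ge0,\qquad(a(z)-a(z'))(g(z)-g(z'))\le0.\tag{2}$$
For the SVM, $0\le a\le1$, with $a=1$ where $g<1$ and $a=0$ where $g>1$.

Outside Section 5, the machine is fitted and evaluated on the same $P$. If $P$ is uniform on a sample, the results bound the training error, even for a kernel adapted to the labels.

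Our worst cases come from one construction.

**Lemma 2** *Let $g,a,n$ be functions on a finite probability space with $-a\in\partial\ell(g)$, $\langle a,g\rangle>0$ and $\langle a,n\rangle=0$. For every $\rho>0$ there is a problem in the plane, with the linear kernel, for which $M=\rho\,g\otimes g+n\otimes n$ and the machine with $\lambda=\rho\langle a,g\rangle$ has margin function $g$.*

**Proof**: Put $\psi=(\sqrt\rho\,g,n)$ and $x=y\psi$, where $y$ is an independent uniform sign. Then $w=(1/\sqrt\rho,0)$ satisfies (1). □

**Remark.** These examples can be made to satisfy $k(x,x)=1$, as in [1]. Rescale $\psi$ and $\lambda$ so that $|\psi|\le1$. Append to $\psi$ the vector $\pm\sqrt{1-|\psi|^2}\,e_j$, with an independent uniform sign and index $j\le J$. This preserves (1) and $\mathbb E\psi$, and adds at most $1/J$ to $\|M\|_F^2$.

## 3 Smooth Losses

The argument in [1] needs a pointwise bound on the Parzen function, which can fail. Positive semidefiniteness takes its place.

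**Lemma 3** *If $1=p+n$ and $\langle n,M(n+\beta p)\rangle\le0$ for some $\beta\in[0,1]$, then $A\le\|p\|^2$.*

**Proof**: If $\beta=0$ then $Mn=0$. Otherwise
$$2\langle n,Mp\rangle+\langle n,Mn\rangle\le(1-2/\beta)\langle n,Mn\rangle\le0.$$
In both cases $\langle1,M1\rangle\le\langle p,Mp\rangle\le\|p\|^2\|M\|_F$. □

**Theorem 4** *The Parzen window satisfies $\mathrm{err}\le1-A$. So do the machines with losses $\frac12(1-t)^2$ and $\frac12(1-t)_+^2$, for every $\lambda$. The machine with loss $\ln(1+e^{-t})$ satisfies $\mathrm{err}\le2(1-A)/A$ for every $\lambda$.*

**Proof**: Let $B=\{g\le0\}$ and $\epsilon=P(B)$. We may assume $\epsilon>0$ and $A>0$. Then $g\ne0$, since in each case $g=0$ would imply $M1=0$.

*Parzen window.* Here $g=M1$. Apply Lemma 3 with $n=1_B$ and $\beta=1$.

*Quadratic losses.* Here $a=1-\tilde g$, where $\tilde g=g$ or $\tilde g=\min(g,1)$ respectively. Since $\langle a,\tilde g\rangle=\langle a,g\rangle\ge0$, the number $c=\mathbb E\tilde g/\mathbb E\tilde g^2$ is at least 1. Put $p=c\tilde g$ and $n=1-p$. Then $n\perp\tilde g$ and $a=n+(1-1/c)p$. Moreover
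$$\langle n,Ma\rangle=\lambda\langle n,g-\tilde g\rangle=\lambda(1-c)\,\mathbb E[g-\tilde g]\le0 .$$
As $n\ge1$ on $B$, Lemma 3 gives $A\le1-\|n\|^2\le1-\epsilon$.

*Logistic loss.* Here $a=\frac12-\varphi(g)>0$, with $\varphi(t)=\frac12\tanh(t/2)$. By (2) and our assumptions, $g$ is not constant. Put $\bar g=\mathbb Eg$, $V=\mathrm{Var}\,a$ and $c=-\mathrm{Cov}(a,g)>0$. The inequality $\langle a,g\rangle\ge0$ says $\bar g\,\mathbb Ea\ge c$, so $\bar g>0$. Define
$$e=\frac{a-\mathbb Ea}{\sqrt V},\qquad\theta=\frac c{\bar g\sqrt V},\qquad\mu=\frac{\mathbb Ea}{\sqrt V}\ge\theta,\qquad p=\frac{1-\theta e}{1+\theta^2},\qquad n=1-p .$$
Then $\langle n,g\rangle=0$ and $a/\sqrt V=(\mu-\theta)p+(\mu+1/\theta)n$. Lemma 3 gives $A\le1/(1+\theta^2)$.

The function $\varphi$ is odd, increasing, and concave on $[0,\infty)$. Hence every chord with an endpoint at $\bar g$ has slope at most $2\varphi(\bar g)/\bar g$. Since $c=\mathbb E[(\varphi(g)-\varphi(\bar g))(g-\bar g)]$, we obtain
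$$V\le\mathbb E(\varphi(g)-\varphi(\bar g))^2\le2c\,\varphi(\bar g)/\bar g,\qquad c\ge\epsilon\,\bar g\,\varphi(\bar g).$$
Thus $\theta^2\ge\epsilon/2$. □

To see that $1-A$ cannot be lowered, let $\psi$ be the scalar $-\gamma$ with probability $\epsilon$, and $1$ otherwise. For small $\gamma>0$ all four classifiers have error $\epsilon$, and $A\to1-\epsilon$ as $\gamma\to0$.

## 4 Hinge Loss

With the hinge loss, two points with the same margin can carry different weights $a$. This freedom changes the answer.

**Definition 5** *For $0<\epsilon\le1$ and $s>0$ put*
$$N=1+4s+3s^2+\frac{s^2}\epsilon,\qquad R(s)=\frac{s^2(2+s)^2}{N^2-1},\qquad\Psi(\epsilon)=(1-\epsilon)\sqrt{1+\sup_{s>0}R(s)} .$$

**Theorem 6** *Let $0<\epsilon<1$. Over all distributions, kernels and $\lambda>0$ for which the SVM has error at least $\epsilon$, the supremum of the alignment is $\Psi(\epsilon)$. The supremum is the same for the linear kernel in the plane, or for normalized kernels, and also if only strictly negative margins count as errors. Moreover*
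$$1-\epsilon<\Psi(\epsilon)\le1-\epsilon^{4/3},\qquad\Psi(\epsilon)=1-54^{1/3}\epsilon^{4/3}+O(\epsilon^{5/3})\quad(\epsilon\to0).\tag{3}$$
*In particular the SVM always satisfies $\mathrm{err}\le(1-A)^{3/4}$, and the exponent is optimal.*

We state the upper bound separately, because Section 5 needs it for an operator that does not come from an SVM solution.

**Lemma 7** *Let $P(B)=\epsilon>0$, and let $0\le a\le1$ with $a=1$ on $B$. Suppose that $\mathbb E[Ma\mid B]\le0$ and, if $\epsilon<1$, that $\mathrm{Cov}(a,Ma\mid B^c)\le0$. Then $\langle1,M1\rangle\le\Psi(\epsilon)\|M\|_F$.*

**Proof**: The case $\epsilon=1$ is immediate. Otherwise put
$$\tau=\sqrt{\epsilon/(1-\epsilon)},\qquad q=\mathbb E[a\mid B^c],\qquad\sigma^2=\mathrm{Var}(a\mid B^c)\le q(1-q).$$
Let $e_0,e_1,e_2$ be the normalizations of the orthogonal functions $1_{B^c}$, $1_B$ and $(a-q)1_{B^c}$, with $e_2=0$ if $\sigma=0$. Then
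$$1=\sqrt{1-\epsilon}\,(e_0+\tau e_1),\qquad a=\sqrt{1-\epsilon}\,(qe_0+\tau e_1+\sigma e_2).$$
With $M_{ij}=\langle e_i,Me_j\rangle$, the hypotheses become
$$qM_{01}+\tau M_{11}+\sigma M_{12}\le0,\qquad qM_{02}+\tau M_{12}+\sigma M_{22}\le0.\tag{4}$$
Let $D=2\tau M_{01}+\tau^2M_{11}$, and let $Q$ be the sum of the squares of the eight entries other than $M_{00}$. We have
$$\langle1,M1\rangle=(1-\epsilon)(M_{00}+D),\qquad\|M\|_F^2\ge M_{00}^2+Q .$$
By Cauchy–Schwarz it suffices to show that $D^2\le Q\sup R$ whenever $D>0$.

If $D>0$ then $M_{11}>0$, so we may rescale to $M_{11}=1$. Write $\xi=M_{01}>-\tau/2$ and $\theta=-M_{12}$. The first inequality in (4) gives
$$\sigma\theta\ \ge\ q(\xi+\tau)+(1-q)\tau\ \ge\ 2\sigma\sqrt{\tau(\xi+\tau)} .$$
The middle expression is positive, so $\sigma$, $\theta$ and $q$ are positive. Therefore
$$1+\theta^2\ge W:=1+4\tau(\xi+\tau).$$
Positive semidefiniteness gives $M_{22}\ge\theta^2$. Hence the entries with $i,j\in\{1,2\}$ contribute at least $(1+\theta^2)^2\ge W^2$ to $Q$. Using both inequalities in (4), we also get
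$$-qM_{02}\ge\theta(\sigma\theta-\tau)\ge\theta q\xi .$$

If $\xi>0$, it follows that $M_{01}^2+M_{02}^2\ge\xi^2W$, so $Q\ge(W+\xi^2)^2-\xi^4$. With $s=\tau/\xi$ we have $W+\xi^2=\xi^2N$ and $D=\xi^2s(2+s)$. Thus $D^2/Q\le R(s)$.

If $\xi\le0$, note that $D/W$ increases with $\xi$. Thus
$$D^2/Q\le\tau^4/(1+4\tau^2)^2=\lim_{s\to\infty}R(s).\qquad\square$$

**Proof of Theorem 6**: *Upper bound.* Adjoin an independent uniform variable and choose $B\subseteq\{g\le0\}$ of probability exactly $\epsilon$. By (2), Lemma 7 applies.

*Lower bound.* Fix $s>0$ and put $q=s/(1+2s)$. Take three atoms as follows, with $\gamma>0$ small.

| Probability | $g$ | $a$ | $n$ |
|---|---|---|---|
| $\epsilon$ | $-\gamma$ | $1$ | $s(1-\epsilon)/\epsilon$ |
| $(1-\epsilon)q$ | $1$ | $1$ | $-(1+2s)$ |
| $(1-\epsilon)(1-q)$ | $1$ | $0$ | $1+2s$ |

Here $\langle a,n\rangle=0$ and $\langle a,g\rangle>0$. Let $\beta=s(2+s)/(N^2-1)$, which lies in $(0,1)$. Lemma 2 gives an SVM with error $\epsilon$ and $M=(1-\beta)\,g\otimes g+\beta\,n\otimes n$. In the limit $\gamma\to0$,
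$$\mathbb Eg=\|g\|^2=\langle g,n\rangle=1-\epsilon,\qquad\mathbb En=(1-\epsilon)(1+s),\qquad\|n\|^2=(1-\epsilon)N .$$
The alignment therefore tends to
$$(1-\epsilon)\frac{1+\beta s(2+s)}{\sqrt{1+\beta^2(N^2-1)}}=(1-\epsilon)\sqrt{1+R(s)} .$$
The Remark in Section 2 supplies normalized kernels.

*Estimates.* The first inequality in (3) holds because $R>0$. With $r=2s/(2+s)\in(0,2)$, factoring $N^2-1$ gives
$$\frac{2\epsilon}{R(s)}=\Big(1+\epsilon+\frac{4\epsilon}r\Big)\Big(1+r+\frac{3r^2}4+\frac{r^2}{2\epsilon}\Big)\ \ge\ 1+\frac{4\epsilon}r+\frac{r^2}{2\epsilon}\ \ge\ 1+(54\epsilon)^{1/3}.$$
At $r^3=4\epsilon^2$ the product is $1+(54\epsilon)^{1/3}+O(\epsilon^{2/3})$, which proves the expansion in (3). Finally put $c=\epsilon^{1/3}$. The display shows that $R\le2\epsilon/(1+c+c^2)$, so
$$\Psi(\epsilon)\le(1-\epsilon)\Big(1+\frac\epsilon{1+c+c^2}\Big)=1-\epsilon^{4/3}.\qquad\square$$

The theorem also shows that $\Psi$ is non-increasing. Numerically, $\Psi(0.1)\approx0.9205$ and $\Psi(0.01)\approx0.9947$. Thus an alignment of $0.921$ keeps the error below 10% along the entire regularization path.

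## 5 Generalization

We now train on a sample and test on a fresh point. Let $k$ be fixed before the sample is drawn, with $k(x,x)\le1$. The SVM with box constraint $C$ minimizes
$$\tfrac12|w|^2+C\sum_{i=1}^m(1-w\cdot\psi_i)_+ .$$
This is the machine of Section 2 for the empirical distribution, with $\lambda=1/(Cm)$. Its solution is $w=\sum_i\alpha_i\psi_i$, where $\alpha=Ca$.

Such a machine can hide errors by using the diagonal of the Gram matrix, which may barely affect the alignment. To measure the cost of this, put
$$\kappa=\begin{cases}1,&C\le1,\\(1+C)^2/(4C),&C>1,\end{cases}\qquad\Psi_C(\epsilon)=\max\{\Psi(\epsilon),\,1-\epsilon/\kappa\}.$$

**Theorem 8** *Let $S$ be any sample of size $m$, let $\delta=m^{-1/6}$ and let $\epsilon\ge\delta$. If the leave-one-out error of the SVM on $S$ is at least $\epsilon+\delta$, then*
$$\hat A(S)\le\Psi_C(\epsilon)+4\delta .$$
*Consequently, if $S$ is i.i.d., the SVM trained on its first $m-1$ points has test error satisfying*
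$$\mathbb E_S\,\mathrm{err}\le\mathbb E_S\max\{\eta^{3/4},\kappa\eta\}+\delta,\qquad\text{where }\eta=1-\hat A(S)+4\delta .$$

**Proof**: Until the last paragraph, expectations are empirical. Let $F$ be the Frobenius norm of the Gram matrix $(k_{ij})$, so that $\|M\|_F=F/m$. We may assume $F>0$. It suffices to prove $\sqrt{\hat A}\le\sqrt{\Psi_C(\epsilon)}+2\delta$.

Let $L$ be the set of leave-one-out errors. Jaakkola and Haussler [8] showed that
$$g_i\le\alpha_ik_{ii}\qquad(i\in L).\tag{5}$$
Indeed, let $w'$ be the solution without point $i$. Monotonicity of subgradients at the other points gives $|w-w'|^2\le\alpha_i\psi_i\cdot(w-w')$. Hence $\psi_i\cdot(w-w')\le\alpha_ik_{ii}$, and (5) follows.

Let $B=\{i\in L:\alpha_i=C\}$. Either $|L\setminus B|\ge\delta m$ or $|B|\ge\epsilon m$.

*Case 1: $|L\setminus B|\ge\delta m$.* On $L\setminus B$ we have $g_i\ge1$, so $\alpha_ik_{ii}\ge1$ by (5). Hence $C>1$, and $1\le\alpha_i\le C$ throughout $L$. It follows that $\alpha^2+C1_L\le(1+C)\alpha$ at every point. As in Kantorovich's inequality, we average and apply the arithmetic-geometric mean inequality to get
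$$(\mathbb E\alpha)^2/\mathbb E\alpha^2\ge\epsilon/\kappa .$$
Write $1=n+\mu\alpha$ with $\mu=\mathbb E\alpha/\mathbb E\alpha^2$. Then $\|n\|^2\le1-\epsilon/\kappa$. Since $\mathbb E\psi=\mathbb E[n\psi]+\mu w/m$,
$$\sqrt{\hat A}\le\|n\|+\mu|w|/\sqrt{mF}.$$
Now $|w|^2=\sum\alpha_ig_i\le\sum\alpha_i$, and $F(\sum\alpha_i^2)^{1/2}\ge\sum\alpha_ik_{ii}\ge\delta m$. Therefore
$$\frac{\mu^2|w|^2}{mF}\le\frac{(\sum\alpha_i)^3}{mF(\sum\alpha_i^2)^2}\le\frac{\sqrt m}{F(\sum\alpha_i^2)^{1/2}}\le\frac1{\delta\sqrt m}=\delta^2 .$$

*Case 2: $\epsilon':=|B|/m\ge\epsilon$.* Put $v=\mathbb E[a\psi]=w/(Cm)$ and $\Delta=\mathbb E[Ma\mid B]$. By (5) and Cauchy–Schwarz,
$$\Delta\le\frac1{|B|}\sum_{i\in B}\frac{k_{ii}}m\le\frac{\|M\|_F}{\sqrt{|B|}}\le\delta^2\|M\|_F .$$
We move the points of $B$ slightly so that Lemma 7 applies. Let
$$\psi'=\psi-\mu1_Bv,\qquad\mu=\min\{1/\epsilon',\ \Delta_+/|v|^2\},$$
with $\mu=0$ if $v=0$. Let $M'$ be the operator of $\psi'$. Since $\mathbb E[a\psi']=(1-\mu\epsilon')v$, the function $M'a$ is a non-negative multiple of $g$ on $B^c$. Also
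$$\mathbb E[M'a\mid B]=(1-\mu\epsilon')(\Delta-\mu|v|^2)\le0 .$$
Lemma 7 and the monotonicity of $\Psi$ give $|\mathbb E\psi'|^2\le\Psi(\epsilon)\|M'\|_F$.

The size $d$ of the move satisfies
$$d^2:=\mathbb E|\psi-\psi'|^2=\epsilon'\mu^2|v|^2\le\Delta_+\le\delta^2\|M\|_F .$$
The quantity $\|M\|_F^{1/2}$ is the Schatten 4-norm of the map $w\mapsto w\cdot\psi$. That norm is dominated by the Frobenius norm, so $\|M'\|_F^{1/2}\le\|M\|_F^{1/2}+d$. Hence
$$|\mathbb E\psi|\le|\mathbb E\psi'|+d\le\big(\sqrt{\Psi(\epsilon)}+2\delta\big)\|M\|_F^{1/2},$$
which finishes this case.

By (3) and the first assertion, the leave-one-out error is at most $\max\{\eta^{3/4},\kappa\eta\}+\delta$. (This is trivial when that error is below $2\delta$.) Its expectation over $S$ is the expected test error with $m-1$ training points. □

No norm, rank or margin of the kernel appears in the remainder, so the kernel and the distribution may vary with $m$. A sample alignment that stays above $\Psi_C(\epsilon)$ by a fixed amount forces expected error at most $\epsilon+o(1)$. The next theorem shows that this threshold is exact for every $C$ and $\epsilon$.

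**Theorem 9** *Let $C>0$, $0<\epsilon<1$ and $A_0<\Psi_C(\epsilon)$. There are distributions $P_m$ and kernels with $k_m(x,x)\le1$ such that, with probability tending to one, $\hat A(S)\ge A_0$ and the trained SVM has test error at least $\epsilon$.*

**Proof**: We use a standard fact about convex functions on $\mathbb R^2$. If they converge pointwise in probability to a function with a unique minimizer, then their minimizers converge to it in probability.

Suppose first that $A_0<\Psi(\epsilon)$. Take a planar example from Theorem 6 with alignment above $A_0$, with $\gamma>0$ and with parameter $\lambda$. Multiply its kernel by $1/(\lambda Cm)$, so that $k_m(x,x)\le1$ for large $m$. The trained SVM is then the empirical machine with parameter $\lambda$ for the original kernel. Its margins and alignment converge to those of the example.

Otherwise $C>1$ and $A_0<1-\epsilon/\kappa$. Take three atoms $\omega=0,1,2$ with
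$$p=\Big(1-\epsilon,\ \frac{C\epsilon}{1+C},\ \frac\epsilon{1+C}\Big),\qquad g=(1,-\gamma,-\gamma),\qquad\alpha=(\alpha_0,\,1+\gamma,\,C),$$
where $p$ lists the probabilities and $\alpha_0$ is fixed by $\langle\alpha,g\rangle=0$. Let $n=1-\alpha\,\mathbb E\alpha/\mathbb E\alpha^2$. As $\gamma\to0$,
$$\alpha_0\to0,\qquad n\to\Big(1,\ \frac{C-1}{C+1},\ -\frac{C-1}{C+1}\Big),\qquad\|n\|^2\to1-\epsilon/\kappa .$$
Choose $\gamma>0$ so small that $\alpha_0$ and $1+\gamma$ lie in $(0,C)$, that $g$ and $n$ are linearly independent, and that $\|n\|^2>A_0$. Choose $\rho>0$ so small that $\rho\,g\otimes g+n\otimes n$ has alignment above $A_0$. Put $\chi=(\sqrt\rho\,g,n)$, so that $\mathbb E[\alpha\chi]=0$.

Let $\psi=m^{-1/8}\chi(\omega)$. When $\omega=1$, add to $\psi$ the positive multiple of $e_j$ that makes $|\psi|=1$, where $e_j$ is uniform among $m^3$ new orthonormal directions. Set $x=y\psi$ with an independent uniform sign $y$, and use the linear kernel.

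With probability tending to one, no direction occurs twice in the sample. The new directions then add to the Gram matrix a diagonal of Frobenius norm at most $\sqrt m$. The remaining part has norm of order $m^{3/4}$. Hence $\hat A(S)\ge A_0$ with probability tending to one.

Minimize the SVM objective over the new coordinates and divide by $m$. Write the first two coordinates of $w$ as $m^{1/8}v$, and put $s_\omega=v\cdot\chi(\omega)$. The resulting convex function of $v$ converges pointwise in probability to
$$p_0C(1-s_0)_++p_1h(s_1)+p_2C(1-s_2)_+,\qquad h(s)=\min_\zeta\big\{\tfrac12\zeta^2+C(1-s-\zeta)_+\big\}.$$
Near $s=-\gamma$ we have $h(s)=\frac12(1-s)^2$. So $-\alpha$ lists subgradients of the three losses at $s=g$. Since $\mathbb E[\alpha\chi]=0$, this point is a minimizer.

Every minimizer has $s_0=1$, because $0<\alpha_0<C$, and $s_1=-\gamma$, by local strict convexity. Then $\langle\alpha,s\rangle=0$ forces $s_2=-\gamma$. By linear independence the minimizer $v$ is unique.

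With probability tending to one, the SVM therefore misclassifies atom 2, and every point of atom 1 whose direction was not sampled. Its error is at least $\epsilon-m^{-2}$. Starting from a slightly larger $\epsilon$ completes the proof. □

Since $\kappa>C/4$, an observed alignment $A<1$ is compatible with test error arbitrarily close to 1 once $C\ge4/(1-A)$. For $C\le1$ we have $\Psi_C=\Psi$, so overfitting leaves the limiting worst-case curve unchanged.

## 6 Extensions

An SVM is often given an unpenalized offset $b$, so that $g=w\cdot\psi+by$. This adds the condition $\mathbb E[ay]=0$ to (1) [6]. The classifier is now unchanged by translating $\phi$, so the appropriate measure is the centred alignment of [2]. With $M$ built from $\phi-\mathbb E\phi$, and both classes having positive probability, it is
$$A_c=\frac{\langle u,Mu\rangle}{\|M\|_F},\qquad u=\frac{y(y-\mathbb Ey)}{\|y-\mathbb Ey\|}.$$
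Some restriction is needed here, because a heavily regularized machine predicts the majority class even with the ideal kernel. It is enough that at most half of each class be support vectors.

**Theorem 10** *If the SVM with offset has $\mathbb E[a\mid y]\le\frac12$ in both classes, then $\mathrm{err}\le8(1-A_c)^{3/4}$, whatever the class proportions. The exponent is optimal.*

**Proof**: Put $\eta=1-A_c$, $\epsilon=\mathrm{err}$ and $q=\mathbb Ea\ge\epsilon$. We may assume $\epsilon>0$, $\eta\le1/16$ and $q\ge16\eta$, since otherwise the bound is immediate. Rescale so that $\|M\|_F=1$.

Let $v=Mu/\sqrt{A_c}=\sqrt{A_c}\,u+r$, where $r\perp u$. The operator $Z=M-v\otimes v$ is positive semidefinite, and $Zu=0$. From $\|v\|^4+\|Z\|_F^2\le1$ we get $\|r\|^2\le\eta$ and $\|Z\|_F^2\le2\eta$.

Write $\tilde f=f-\mathbb E[f\mid y]$ for any function $f$. The condition $\mathbb E[ay]=0$ gives $\mathbb E[a\mid y]=qu/\|y-\mathbb Ey\|$. Also $\|\tilde a\|^2\le q$. Hence
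$$t:=\langle v,a\rangle\ge q\sqrt{A_c}-\sqrt{\eta q}\ge q/\sqrt2 .$$
We have $\lambda g=tv+Za+\lambda by$. Pairing with $a$ gives $t^2\le\lambda\langle a,g\rangle\le\lambda q$. Thus $t/\lambda\le\sqrt2$ and $1/\lambda\le2/q$.

The product $\tilde a\,(g-1)$ is never positive, and it is at most $-\frac12$ where $g\le0$. So $\langle\tilde a,g\rangle\le-\epsilon/2$. Put $X=\langle a,Za\rangle/\lambda$. Pairing the formula for $\lambda g$ with $\tilde a$ gives
$$\epsilon/2+X\le(t/\lambda)\,|\langle r,\tilde a\rangle|\le\sqrt{2\eta q},$$
and hence $\epsilon X\le\eta q$.

At least half of each class has $g\ge1$. The variance of $g$ in a class is therefore at least half the error rate in that class. Consequently
$$\frac\epsilon2\le\|\tilde g\|^2\le\frac{2t^2\|r\|^2+2\|Za\|^2}{\lambda^2}\le4\eta+\frac{4\sqrt{2\eta}\,X}q\le4\eta+\frac{4\sqrt2\,\eta^{3/2}}\epsilon .$$
Since $\eta^{1/4}\le\frac12$, the ratio $c=\epsilon/\eta^{3/4}$ satisfies $c^2\le4c+8\sqrt2$. So $c<6$.

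For optimality, the examples of Theorem 6 have $\mathbb E\phi=0$ and $\mathbb Ey=\mathbb E[ay]=0$. Thus $A_c=A$ and $b=0$ is optimal. For $s$ of order $\epsilon^{2/3}$ they also have $\mathbb E[a\mid y]\to0$. □

Finally we return to machines without offset, and ask for which losses the alignment gives any uniform guarantee.

**Theorem 11** *Let $\ell\ge0$ be convex and non-increasing, with $\ell(t)<\ell(0)$ for $t>0$. If $\ell(-t)=O(t^2)$ as $t\to\infty$, then $\mathrm{err}\to0$ as $A\to1$, uniformly over distributions, kernels and $\lambda$. Otherwise there are planar problems whose alignment and error are both arbitrarily close to 1.*

**Proof**: Let $d$ be minus the right derivative of $\ell$. It is non-increasing and right continuous, and $d(0)>0$.

Assume quadratic growth, and rescale so that $\|M\|_F=1$. Convexity gives $ah\le\ell(g-h)$ for all $h>0$. Taking $h=g_+$ and $h=1+g_-$ yields $ag_+\le\ell(0)$ and $a\le c(1+g_-)$, where $c$ depends only on $\ell$. By (2), $\mathbb E[ag_-]\le\ell(0)$. So $\|a\|^2\le c(\|a\|+\ell(0))$, and $\|a\|$ is bounded by a constant $c'$.

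With $\epsilon=\mathrm{err}$ we have $\mathbb Ea\ge d(0)\epsilon$. Since $Ma\le0$ on the errors and $\|M-A\,1\otimes1\|_F^2=1-A^2$,
$$A^2d(0)^2\epsilon^3\le\|Ma-A\,\mathbb Ea\|^2\le(1-A^2)\,c'^2 .$$
This proves the first assertion.

Otherwise $d(-t)/t$ is unbounded as $t\to\infty$, because $\ell(-t)\le\ell(0)+t\,d(-t)$. Fix $\delta\in(0,1)$ and $t_0>0$ with $d(t_0)>0$. Put $c=\delta t_0d(t_0)/3$, and choose $\gamma>0$ with $\gamma\,d(-\gamma)\le c$. For large $t$, let $g$ equal $t_0$ with probability $\delta$, equal $-t$ with probability $c/(t\,d(-t))$, and equal $-\gamma$ otherwise. With $a=d(g)$,
$$\langle a,g\rangle\ge c,\qquad\mathbb Ea\le d(-\gamma)+c/t,\qquad\mathbb Ea^2\ge c\,d(-t)/t .$$
Apply Lemma 2 with $n=1-a\,\mathbb Ea/\mathbb Ea^2$. The error is $1-\delta$. As $\rho\to0$ the alignment tends to $1-(\mathbb Ea)^2/\mathbb Ea^2$, which is arbitrarily close to 1 for suitable $t$. □

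## 7 Conclusions

High alignment does justify using a kernel in an SVM, though the guarantee is weaker than for the Parzen window. The threshold for error $\epsilon$ is exactly $\Psi(\epsilon)$ when the machine is fitted to the distribution, and $\Psi_C(\epsilon)$ in the large sample limit when it is trained with box constraint $C$. In the first setting, squaring the hinge restores the threshold $1-\epsilon$.

The test error bound holds in expectation, for a machine without offset and a kernel fixed in advance. We have not optimized its remainder $m^{-1/6}$. We also leave open the exact curves for the logistic loss and for the SVM with offset.
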